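# Low-Rank Chasing Methods for Stable High-Dimensional Pricing

Claude

*Autonomous unpublished manuscript*

## Abstract

When the demand for $N$ products depends on their prices through $d$ linear aggregates, many price vectors generate the same demand. We ask how well an online seller can use this freedom to limit total price movement over $T$ rounds, relative to the best schedule in hindsight. If each price is confined to an interval, we achieve competitive ratio $O(\sqrt{d\log N}\,\log T)$ for every feature matrix, even with arbitrary nonnegative convex losses on the aggregates. Existing chasing guarantees for this problem are polynomial in $N$. We prove a lower bound of $\Omega(\sqrt{d\log N\log T})$ over a wide range of parameters. In contrast, moving to the nearest suitable prices can lose a factor $\Theta(\sqrt T)$ at rank one. For general convex price constraints, no rule avoids this loss at rank two.

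## 1 Introduction

A seller posts prices $p_t\in\mathcal S\subset\mathbb R^N$ for a large catalog in rounds $t=1,\dots,T$. In the low-rank model of Mueller, Syrgkanis and Taddy (2019), the resulting demands are
$$q_t=Uz_t-UV_tU^\top p_t+\epsilon_t ,$$
where the rows of $U\in\mathbb R^{N\times d}$ are product features and $\epsilon_t$ is noise. Demand and expected revenue depend on the prices only through $x_t=U^\top p_t$. Their algorithm for known features therefore picks a target $x_t\in\mathbb R^d$ and converts it into prices by
$$p_t=\mathrm{FindPrice}(x_t;\mathcal S,p_{t-1}):=\arg\min\{\|p-p_{t-1}\|:\ p\in\mathcal S,\ U^\top p=x_t\}.$$
This choice is meant to keep prices stable, but its stability is not analyzed.

We ask how stable prices can be made. The benchmark is the least total movement $\sum_t\|p_t-p_{t-1}\|$ of any feasible schedule that meets the same targets. Does low rank make this benchmark easier to match?

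The $N-d$ directions that do not affect revenue still matter here, because they determine which prices have room to move later. The answer turns out to depend on the shape of $\mathcal S$. The table gives worst-case ratios to the benchmark. Its $\sqrt T$ lower bounds use about $T$ products.

| Feasible set | FindPrice | Best online rule |
|---|---|---|
| Euclidean ball | at most $2$ | at most $2$ |
| Box of price ranges | $\Theta(\sqrt T)$, already for $d=1$ | $O(\sqrt{d\log N}\log T)$ and $\Omega(\sqrt{d\log N\log T})$ |
| General convex set | $\Theta(\sqrt T)$ | $\Theta(\sqrt T)$, already for $d=2$ |

Our main results are the two bounds for boxes (Theorems 3 and 4). The upper bound rests on a structural fact: up to a constant factor in cost, every schedule can be replaced by one whose prices are each described by $O(\log T)$ calls to FindPrice.

Proofs are in Appendix A and notation is collected in Appendix B. Norms of vectors are Euclidean, $\log$ has base two, and $N,T\ge2$. The letters $C,c$ denote positive universal constants.

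## 2 Related Work

Our problem is a case of convex body and convex function chasing, introduced by Friedman and Linial (1993). In $\mathbb R^N$, Argue, Gupta, Guruganesh and Tang (2020) and Sellke (2020) obtain ratio $O(\min\{N,\sqrt{N\log T}\})$. Christianson (2026) shows that linear dependence on $N$ is necessary for unrestricted horizons. To our knowledge, no better guarantee was available for low-rank requests on a box. The online part of our method adapts Sellke's functional Steiner point and a concentration argument of Bubeck et al. (2020).

The closest work on avoiding the ambient dimension is by Argue, Gupta and Guruganesh (2020). They treat well-conditioned functions and requests supported on low-dimensional affine subspaces. Our requests have low *co*dimension and are flat in $N-d$ directions, so neither result removes the dependence on $N$. Bhattacharya et al. (2023) obtain logarithmic ratios for packing and covering constraints. They use $\ell_1$ movement, require nonnegative coefficients, and allow constraints to be violated slightly. We allow signed features and meet every target exactly. In pricing, Koren, Livni and Mansour (2017) study movement costs for a single price under a regret criterion.

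Our multiscale estimates follow standard ideas from multilevel finite elements (Bramble, Pasciak and Xu, 1990). Decompositions that respect an obstacle appear in that literature as well (Kornhuber, 1994; Tai, 2003). We prove the versions we need.

## 3 Price Adjustment Model

The seller knows $U$, the horizon $T$, a compact convex set $\mathcal S$, and initial prices $p_0\in\mathcal S$. Round $t$ reveals a lower semicontinuous convex loss $f_t:\mathbb R^d\to[0,\infty]$ that is finite somewhere on $U^\top(\mathcal S)$. The seller then chooses $p_t\in\mathcal S$. The total cost is
$$\sum_{t=1}^T\Big[f_t(U^\top p_t)+\|p_t-p_{t-1}\|\Big].\tag{1}$$
Let $\mathrm{OPT}_t$ be the least possible cost of the first $t$ rounds. A rule is *$\Gamma$-competitive* if its expected cost is at most $\Gamma\cdot\mathrm{OPT}_T$ on every sequence.

A *target* $x_t$ is the loss that equals $0$ at $x_t$ and $\infty$ elsewhere. General losses describe a seller who knows the current demand curve and weighs forgone revenue against adjustment costs. Our main upper bound allows general losses, while all our lower bounds use only targets. Only the column span of $U$ matters, so its columns may be orthonormalized at no cost.

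## 4 Methods

### 4.1 Moving to the Nearest Prices

**Theorem 1.** *Suppose all requests are targets.*

*(a) FindPrice is $\sqrt T$-competitive for every $\mathcal S$, and $2$-competitive if $\mathcal S$ is a centered Euclidean ball.*

*(b) For $\mathcal S=[0,1]^T$ there is a rank-one $U$ for which its ratio is at least $\frac34\sqrt T$.*

*(c) There are a polytope $\mathcal S\subset\mathbb R^{T+2}$ and a rank-two $U$ for which every randomized rule has ratio at least $\frac13\sqrt T$.*

FindPrice is thus well suited to the ball on which Mueller et al. base their main theorems. Part (c) shows that low rank alone does not help.

### 4.2 Products with Price Ranges

From now on, each product has its own floor and ceiling:

**(A1)** $\ \mathcal S=\prod_{i=1}^N[a_i,b_i]$.

We make no assumption on the widths of these ranges or on the entries of $U$. Projection onto a box $\mathcal B$, written $\Pi_{\mathcal B}$, clips each coordinate separately.

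**Lemma 1.** *Let $\mathcal B$ be a box, $s\in\mathbb R^N$ and $x\in U^\top(\mathcal B)$. Then $p=\mathrm{FindPrice}(x;\mathcal B,s)$ if and only if $U^\top p=x$ and $p=\Pi_{\mathcal B}(s+U\lambda)$ for some $\lambda\in\mathbb R^d$.*

One call to FindPrice therefore reaches only a $d$-dimensional piecewise linear surface. An optimal schedule can be far more complicated, since it may prepare different products for different future requests. The next theorem shows that this complexity is worth only a constant factor.

**Theorem 2.** *Assume (A1). For each $R>0$ there is a finite menu $F_R\subset\mathbb R^N$, containing $p_0$ and depending only on $\mathcal S,U,p_0,R,T$, with*
$$\log|F_R|\le C\log T\,\big(d\log N+\log\log 4T\big)$$
*and the following property. Let $p_0^*=p_0,p_1^*,\dots,p_T^*\in\mathcal S$ have total movement at most $R$. Then there are $y_t\in F_R$ and $p'_t\in\mathcal S$ with $y_0=p_0$,*
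$$U^\top p'_t=U^\top p^*_t\ \text{ for all }t,\qquad \sum_{t=1}^T\big(\|y_t-y_{t-1}\|+\|p'_t-y_t\|\big)\le CR .$$

The menu does not approximate $p^*$ itself. The proof shifts the schedule within $\ker U^\top$, working from coarse time scales to fine ones. At each scale, it averages two neighboring price vectors and applies FindPrice in a slightly smaller box. The margins of that box reserve room for all finer fluctuations. They are square-summable across scales, which keeps the total loss constant.

It remains to compete with paths in a finite menu. Define the convex function
$$c_t(y)=\min_{p\in\mathcal S}\big\{f_t(U^\top p)+2\|p-y\|\big\}.\tag{2}$$
For a finite set $F\ni p_0$, let $W_t(y)$ be the least value of $\sum_{j\le t}[c_j(y_j)+\|y_j-y_{j-1}\|]$ over paths in $F$ from $y_0=p_0$ to $y_t=y$. Put $\bar y_0=p_0$ and
$$\bar y_t=\mathbb E_{g\sim \mathcal N(0,I_N)}\Big[\arg\min_{y\in F}\ W_t(y)+\eta\langle g,y\rangle\Big],\qquad \eta^{-1}=2\sqrt{\ln(2|F|T)}.\tag{3}$$

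**Lemma 2.** *If $F$ lies within distance $B$ of $p_0$ and $\min_FW_t\le B$, then*
$$\sum_{j\le t}\big[c_j(\bar y_j)+\|\bar y_j-\bar y_{j-1}\|\big]\le CB\sqrt{\log(|F|T)\log T}.$$

---

**Algorithm 1: StablePrice** ($C_1$ is a sufficiently large universal constant)

For $t=1,\dots,T$:

1. Observe $f_t$. If $\mathrm{OPT}_t=0$, post $p_0$ and go to the next round.
2. Let $R$ be the least integer power of two with $R\ge \mathrm{OPT}_t$.
3. Let $F$ be the set of points of $F_R$ within distance $C_1R$ of $p_0$.
4. Compute $W_t$ on $F$ from $c_1,\dots,c_t$, and compute $\bar y_t$ by (3).
5. Post a minimizer $p_t$ of (2) at $y=\bar y_t$.

If $\log T>N$, replace Steps 1–4 by Sellke's algorithm applied to $c_1,c_2,\dots$

---

**Theorem 3.** *Under (A1), StablePrice is deterministic and $C\sqrt{d\log N}\,\log T$-competitive for the cost (1).*

**Bandit feedback.** StablePrice can be added to any pricing policy with known features. Simulate the policy, and pass the aggregates of its proposed prices to StablePrice as targets. The observed demands are exactly those the policy would have seen, so expected revenue and regret are unchanged. Because the rule is deterministic, Theorem 3 holds on every realized sequence of targets.

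**Latent features.** Suppose $U$ is unknown, but round $t$ reveals the function $p\mapsto f_t(U^\top p)$ on $\mathbb R^N$. The span of the directions on which the revealed functions depend grows at most $d$ times. Whenever it grows, switch to a new copy of StablePrice simulated from round one. Each switch can be routed through $p_0$, so the ratio increases by a factor of at most $2(d+1)$.

## 5 Hard Instances

The dependence on each of $d$, $N$ and $T$ is necessary.

**Theorem 4.** *Let $n,m,L\ge1$ be integers with $d\ge3n$, $N\ge5nL2^m+d$ and $T\ge nm2^L$. There are a box and a rank-$d$ matrix $U$ for which every randomized rule has ratio at least $\frac18\sqrt{nmL}$ on targets. In particular, if $d\ge3$, $N\ge(d\log T)^2$ and $T\ge(d\log N)^2$, the ratio is at least*
$$c\sqrt{d\log N\log T}.$$

In this instance, each group of three features reveals a random path in a binary tree of products, one edge at a time. There is a separate tree for each of $L$ time scales. An online seller must make the corresponding price changes one after another, whereas the offline schedule makes them simultaneously.

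Taking $n=m=1$ gives ratio $\Omega(\sqrt N)$ at rank three for exponentially long horizons. So no bound that is uniform in $T$ can be polylogarithmic in $N$.

## 6 Discussion

With individual price ranges, low-rank demand reduces the cost of adjusting prices online from polynomial to polylogarithmic in the catalog size, for fixed rank and polynomial horizons. In the regime of Theorem 4, we have determined the optimal ratio up to a factor $O(\sqrt{\log T})$. We have not closed that gap, and Theorem 4 does not cover ranks one and two.

Our rule is also not polynomial-time, since its menu can have $N^{O(d\log T)}$ points. An efficient rule with a comparable ratio remains open. Finally, the hard instances for boxes use features of very different magnitudes, so better ratios may be possible for more homogeneous catalogs.

## Appendix A: Proofs and Auxiliary Results

### A.1 Proof of Theorem 1

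(a) Let $p^*$ be an optimal schedule and $D_t=\|p_t-p_t^*\|$. Since $p_t$ is the projection of $p_{t-1}$ onto a convex set containing $p_t^*$,
$$\|p_t-p_{t-1}\|^2+D_t^2\le\big(D_{t-1}+\|p^*_t-p^*_{t-1}\|\big)^2 .$$
Hence $\big(D_t^2+\sum_{j\le t}\|p_j-p_{j-1}\|^2\big)^{1/2}$ grows by at most $\|p_t^*-p_{t-1}^*\|$ in round $t$. It is therefore at most $\mathrm{OPT}_T$, and Cauchy–Schwarz gives ratio $\sqrt T$.

For a ball of radius $r$, take $U$ orthonormal and write $p_t=Ux_t+p_t^\perp$. FindPrice shrinks $p^\perp$ radially just enough to fit in the ball. So this component moves $\big(\|p_0^\perp\|-\min_t\sqrt{r^2-\|x_t\|^2}\big)_+$ in total. Both this quantity and $\sum_t\|x_t-x_{t-1}\|$ are at most $\mathrm{OPT}_T$.

(b) Let $U$ be the column $u$ with $u_i=4^{-i}$. Set $y_0=p_0=0$, and for $t\ge1$ set $y_t=\Pi_{\mathcal S}(4^tu)$ and $x_t=u^\top y_t$. Each $y_t$ has the form $\Pi_{\mathcal S}(y_{t-1}+\lambda u)$, so FindPrice posts $y_t$ by Lemma 1. In round $t$, coordinate $t$ rises from at most $1/4$ to $1$. The schedule $(x_t/x_T)\mathbf 1$ meets the same targets at cost $\sqrt T$.

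(c) We embed the hypercube instance of Friedman and Linial. Choose $2T$ distinct points $x_{t,\pm}$ on a circle of radius $1/T$. Let $\mathcal S$ be the convex hull of the sets $\{x_{t,\pm}\}\times\{y\in[-1,1]^T:y_t=\pm1\}$, and let $U^\top$ read the first two coordinates. Start at the midpoint of $(x_{1,+},e_1)$ and $(x_{1,-},-e_1)$.

Request $x_{t,\sigma_t}$ for independent uniform signs $\sigma_t$. Each target is an extreme point of $U^\top(\mathcal S)$, so it forces $y_t=\sigma_t$. Every rule thus moves at least $1$ per round in expectation. Holding $y=\sigma$ costs at most $\sqrt T+2\le3\sqrt T$. ∎

### A.2 Proof of Lemma 1

The constraints are polyhedral, so the KKT conditions are necessary and sufficient. They state that a feasible $p$ is optimal exactly when $s+U\lambda-p$ lies in the normal cone of $\mathcal B$ at $p$ for some $\lambda$. This is equivalent to $p=\Pi_{\mathcal B}(s+U\lambda)$. ∎

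### A.3 Multiscale Estimates

Let $M=2^L$, and let $G_k=2^k\mathbb Z$ for $0\le k\le L$. All functions on these grids are $M$-periodic. A node $\tau\in G_k$ is its own *parent* if $\tau\in G_{k+1}$. Otherwise its parents are $\tau\pm2^k$. For $X$ defined on $G_{k+1}$, let $PX$ be the function on $G_k$ that averages $X$ over parents.

For a function $X$ on $G_k$, a family $(X_k)$, and a function $\phi$ on $\mathbb Z$, put
$$|X|_k^2=2^{-k}\!\!\sum_{\tau\in G_k\cap[0,M)}\!\!\|X(\tau)\|^2,\qquad [\![X]\!]^2=\sum_k|X_k|_k^2,\qquad \mathcal E(\phi)=\sum_{\tau=0}^{M-1}\|\phi(\tau+1)-\phi(\tau)\|^2 .$$
By convexity, $|PX|_k\le2|X|_{k+1}$. On $G_k$ define
$$\delta_k\phi=\phi-P(\phi|_{G_{k+1}})\quad(k<L),\qquad \Delta_k\phi(\tau)=\phi(\tau+2^k)-2\phi(\tau)+\phi(\tau-2^k).$$
We repeatedly use the fact that convolution with a decaying geometric sequence is bounded on $\ell_2$.

**Lemma A.1.**

*(i) $\mathcal E(\phi)=2[\![\delta\phi]\!]^2$.*

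*(ii) $[\![\Delta\phi]\!]^2\le C\mathcal E(\phi)$.*

*(iii) If $s_k=Ps_{k+1}+h_k$ for all $k<L$, then $\mathcal E(s_0)\le C[\![h]\!]^2$.*

*Proof.* (i) Let $\mathcal E_k=|\phi(\cdot+2^k)-\phi|_k^2$. The parallelogram law on each cell of $G_{k+1}$ gives $\mathcal E_k=\mathcal E_{k+1}+2|\delta_k\phi|_k^2$. Also $\mathcal E_L=0$.

(ii) The function $\Delta_k(PX)$ equals $\frac12\Delta_{k+1}X$ on $G_{k+1}$ and vanishes elsewhere. Hence
$$|\Delta_k\phi|_k\le2^{-1/2}|\Delta_{k+1}\phi|_{k+1}+4|\delta_k\phi|_k .$$
Since $\Delta_L\phi=0$, the claim follows from (i).

(iii) On $G_k$ we have $s_0=s_k+r_k$, where $r_k=\sum_{j<k}h_j|_{G_k}$. Since $|r_k|_k\le\sum_{j<k}2^{-(k-j)/2}|h_j|_j$, we get $[\![r]\!]\le C[\![h]\!]$. Now apply (i), using $\delta_ks_0=h_k+r_k-Pr_{k+1}$. ∎

The next lemma supplies the margins. Think of $\phi$ as the distance from a price to its floor, and of $\mu_k$ as the amount by which that price may be lowered at scale $k$.

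**Lemma A.2.** *For scalar $\phi\ge0$ there are functions $\mu_k$ on $G_k$, $0\le k\le L$, such that*
$$0\le\mu_k\le\phi,\qquad P\mu_{k+1}\le\mu_k,\qquad \sum_k|\phi-\mu_k|_k^2\le C\mathcal E(\phi).$$

*Proof.* Set $w_0=0$ and
$$w_{k+1}(\tau)=\max_{\sigma\in\{\tau,\tau\pm2^k\}}\big(w_k(\sigma)+|\delta_k\phi(\sigma)|\big).$$
Then $Pw_{k+1}\ge w_k+|\delta_k\phi|$ pointwise. So $\psi_k=\phi-w_k$ satisfies $P\psi_{k+1}\le\psi_k$. By induction,
$$w_k(\tau)\le\sum_{j<k}\max\{|\delta_j\phi(\sigma)|:\sigma\in G_j,\ |\sigma-\tau|<2^k\}.$$
Each $\sigma$ is at distance less than $2^k$ from at most two nodes of $G_k$. Thus $|w_k|_k\le\sqrt2\sum_{j<k}2^{-(k-j)/2}|\delta_j\phi|_j$, which gives $[\![w]\!]^2\le C\mathcal E(\phi)$.

Call $\tau\in G_k$ *active* if $\psi_k\ge0$ at $\tau$ and at $\tau\pm2^k$. Set $\mu_k=\psi_k$ at active nodes and $\mu_k=0$ elsewhere. Then $0\le\mu_k\le\phi$.

For monotonicity, fix $\sigma\in G_k$. If no parent of $\sigma$ is active, then $P\mu_{k+1}(\sigma)=0\le\mu_k(\sigma)$. Suppose a parent $\tau$ is active. Then $\psi_k\ge P\psi_{k+1}\ge0$ at $\tau+i2^k$ for $|i|\le2$, so $\sigma$ is active. Moreover $\psi_{k+1}\ge0$, and hence $\mu_{k+1}\le\psi_{k+1}$, at every parent of $\sigma$. Therefore
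$$P\mu_{k+1}(\sigma)\le P\psi_{k+1}(\sigma)\le\psi_k(\sigma)=\mu_k(\sigma).$$

For the error, an active node has $\phi-\mu_k=w_k$. At an inactive node $\tau$, some $\sigma\in\{\tau,\tau\pm2^k\}$ has $\phi(\sigma)<w_k(\sigma)$. Nonnegativity of $\phi$ gives $\phi(\tau)\le2\phi(\sigma)+|\Delta_k\phi(\sigma)|$. Combining the two cases,
$$|\phi-\mu_k|_k\le6|w_k|_k+3|\Delta_k\phi|_k ,$$
and Lemma A.1(ii) completes the proof. ∎

### A.4 Proof of Theorem 2

**Step 1: reparametrization.** Let $M=2^L\in[4T,8T)$. Split each move of $p^*$ into $\max\{1,\lceil T\|p^*_t-p^*_{t-1}\|/R\rceil\}$ equal steps. This gives at most $2T$ steps, each of length at most $R/T$. Traverse them forward, then backward, and then wait. We obtain an $M$-periodic path $\gamma$ in $\mathcal S$ with $\gamma(0)=p_0$ and $\gamma(\tau_t)=p_t^*$ for some $0<\tau_1<\dots<\tau_T<M$. It satisfies
$$\mathcal E(\gamma)\le2R^2/T\le16R^2/M .$$

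**Step 2: smaller boxes.** Apply Lemma A.2 to each coordinate of $\gamma-a$ and of $b-\gamma$. This yields vector-valued functions $\mu_k^-$ and $\mu_k^+$. For $\tau\in G_k$ define
$$\mathcal S_k(\tau)=\{p:\ -\mu^-_k(\tau)\le p-\gamma(\tau)\le\mu_k^+(\tau)\}\subseteq\mathcal S,$$
and let $e_k=(\gamma-a-\mu_k^-)+(b-\gamma-\mu_k^+)$. Summing over coordinates gives
$$[\![e]\!]+[\![\delta\gamma]\!]\le CR/\sqrt M.\tag{4}$$
Because projection onto a box acts coordinatewise, every $\xi\in\mathbb R^N$ satisfies
$$\|\Pi_{\mathcal S}\,\xi-\Pi_{\mathcal S_k(\tau)}\,\xi\|\le\|e_k(\tau)\|.\tag{5}$$

**Step 3: rounding.** For $s\in\mathbb R^N$, let $\mathcal M(s)=\{\Pi_{\mathcal S}(s+U\lambda):\lambda\in\mathbb R^d\}$. The map defining this set is affine on each closed cell of an arrangement of at most $2N$ hyperplanes in $\mathbb R^d$. So $\mathcal M(s)$ is covered by $(2N+1)^d$ affine subspaces of dimension at most $d$.

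Put $\rho=R/M$. For each $j\ge1$, fix a $(2^j\rho/8)$-net $A_j(s)$ of the part of $\mathcal M(s)$ within distance $2^j\rho$ of $s$. By the usual volume bound, we may take $|A_j(s)|\le(17(2N+1))^d$.

Given $z\in\mathcal M(s)$, let $\mathrm{rd}_s(z)=s$ if $\|z-s\|\le\rho$. Otherwise let $\mathrm{rd}_s(z)$ be a nearest point of $A_j(s)$, where $j$ is least with $\|z-s\|\le2^j\rho$. In both cases,
$$\|\mathrm{rd}_s(z)-z\|\le\tfrac14\|z-s\|+\rho.\tag{6}$$

**Step 4: coarse-to-fine construction.** We construct functions $v_k,s_k$ on $G_k$, maintaining
$$v_k(\tau)\in\mathcal S_k(\tau),\qquad U^\top v_k(\tau)=U^\top\gamma(\tau).\tag{7}$$
Start with $v_L=s_L=p_0$. For $k=L-1,\dots,0$, set $\bar s_k=Ps_{k+1}$ and
$$v_k(\tau)=\mathrm{FindPrice}\big(U^\top\gamma(\tau);\ \mathcal S_k(\tau),\ \bar s_k(\tau)\big).$$
By Lemma 1, $v_k(\tau)=\Pi_{\mathcal S_k(\tau)}(\bar s_k(\tau)+U\lambda)$ for some $\lambda$. Using the same $\lambda$, define
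$$z_k(\tau)=\Pi_{\mathcal S}(\bar s_k(\tau)+U\lambda),\qquad s_k(\tau)=\mathrm{rd}_{\bar s_k(\tau)}(z_k(\tau)).$$

**Step 5: cost.** Consider $\bar v_k=\gamma+P(v_{k+1}-\gamma)$. Since $P\mu^\pm_{k+1}\le\mu^\pm_k$, it also satisfies (7). The definition of $v_k$ therefore gives, pointwise,
$$\|v_k-\bar s_k\|\le\|\bar v_k-\bar s_k\|=\|\delta_k\gamma+P(v_{k+1}-s_{k+1})\|.$$
Write $\zeta_k=z_k-\bar s_k$ and $\varepsilon_k=|v_k-s_k|_k$. The constant function $\rho$ has $|\rho|_k=2^{-k}R/\sqrt M$. By (5) and (6),
$$|\zeta_k|_k\le2\varepsilon_{k+1}+|\delta_k\gamma|_k+|e_k|_k,\qquad \varepsilon_k\le|e_k|_k+\tfrac14|\zeta_k|_k+2^{-k}R/\sqrt M .$$
Consequently,
$$\varepsilon_k\le\tfrac12\varepsilon_{k+1}+\tfrac54|e_k|_k+\tfrac14|\delta_k\gamma|_k+2^{-k}R/\sqrt M,\qquad\varepsilon_L=0 .$$
By (4), $\sum_k\varepsilon_k^2\le CR^2/M$, and hence $[\![\zeta]\!]\le C_0R/\sqrt M$ for a universal $C_0\ge1$. By (6), the corrections $h_k=s_k-Ps_{k+1}$ satisfy $[\![h]\!]\le CR/\sqrt M$ as well.

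For $t\ge1$, set $y_t=s_0(\tau_t)$ and $p'_t=v_0(\tau_t)$. By (7), $p'_t\in\mathcal S$ and $U^\top p'_t=U^\top p_t^*$. Cauchy–Schwarz and Lemma A.1(iii) give
$$\sum_t\|p'_t-y_t\|\le\sqrt M\,\varepsilon_0\le CR,$$
$$\sum_t\|y_t-y_{t-1}\|\le\|s_0(0)-p_0\|+\sqrt{M\mathcal E(s_0)}\le CR .$$
In the last step we used $\|s_0(0)-p_0\|\le\sum_{k<L}2^{k/2}|h_k|_k\le\sqrt M[\![h]\!]$.

**Step 6: counting.** At every node, $\|\zeta_k(\tau)\|\le2^{k/2}|\zeta_k|_k\le C_0R$. Let $J=\lceil\log(C_0M)\rceil$ and $A(s)=\{s\}\cup\bigcup_{j\le J}A_j(s)$. Then $s_k(\tau)\in A(\bar s_k(\tau))$, and
$$|A(s)|\le K:=1+J(17(2N+1))^d .$$

Define sets of pairs recursively, starting from $\mathcal P_L=\{(p_0,p_0)\}$. For each $(r,r')\in\mathcal P_{k+1}$, include in $\mathcal P_k$ all pairs of points from $A(r)\cup A(r')\cup A(\frac{r+r'}2)$. These sets do not depend on $\gamma$, and $|\mathcal P_0|\le(3K)^{2L}$.

Two adjacent nodes of $G_k$ have all their parents at the ends of one cell of $G_{k+1}$. By induction, $(s_k(\tau),s_k(\tau+2^k))\in\mathcal P_k$ for all $\tau\in G_k$. Let $F_R$ be the set of first components of $\mathcal P_0$. It contains $p_0$ and every $y_t$, and it has the stated size. ∎

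### A.5 Proof of Lemma 2

Translate so that $p_0=0$. For a standard normal $G$ and $\alpha\ge0$, we will use
$$\mathbb E(G-\alpha)_+^2\le e^{-\alpha^2/2}.\tag{8}$$
Define
$$\Psi_j(g)=\min_{y\in F}\{W_j(y)+\eta\langle g,y\rangle\},\qquad Z(g)=\max_{y,y'\in F}\{\eta\langle g,y'-y\rangle-\|y'-y\|\}.$$
Then $\Psi_0=0$, and the minimizer $Y_j(g)$ is almost surely unique. The function $Z$ is even and nonnegative. Summing (8) over pairs gives
$$\mathbb EZ^2\le4B^2|F|^2\eta^2e^{-1/(2\eta^2)}\le B^2/T^2 .$$

Let $y'$ be the predecessor of $Y_j$ on an optimal path. Then
$$\Psi_j=c_j(Y_j)+W_{j-1}(y')+\|Y_j-y'\|+\eta\langle g,Y_j\rangle\ge c_j(Y_j)+\Psi_{j-1}-Z .$$
So $D_j:=\Psi_j-\Psi_{j-1}+Z$ satisfies $D_j\ge c_j(Y_j)\ge0$. Since $\mathbb E\Psi_t\le\min_FW_t\le B$, we have $\sum_{j\le t}\mathbb ED_j\le2B$. Jensen's inequality gives $\sum_{j\le t}c_j(\bar y_j)\le2B$.

We now bound the movement. For $j\le t$, we have $0\le\min_FW_j\le B$, and $|\eta\langle g,y\rangle|\le B+Z$ on $F$. Hence $D_j\le3B+3Z$, and $(\mathbb ED_j^2)^{1/2}\le6B$.

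Gaussian integration by parts gives $\eta\bar y_j=\mathbb E[g\Psi_j]$. Since $Z$ is even, $\eta(\bar y_j-\bar y_{j-1})=\mathbb E[gD_j]$. For any unit vector $u$, we have $\langle g,u\rangle\le\alpha+(\langle g,u\rangle-\alpha)_+$. Taking $\alpha=2\sqrt{\ln T}$ and using (8) with Cauchy–Schwarz, we obtain
$$\eta\|\bar y_j-\bar y_{j-1}\|\le2\sqrt{\ln T}\ \mathbb ED_j+6B/T .$$
The total movement is therefore at most $\eta^{-1}(4\sqrt{\ln T}+6)B$. ∎

### A.6 Proof of Theorem 3

Take any sequence $\bar y_t$ starting at $p_0$, and let $p_t$ minimize (2) at $\bar y_t$. By the triangle inequality, on every initial segment of rounds,
$$\sum_t\big[f_t(U^\top p_t)+\|p_t-p_{t-1}\|\big]\le\sum_t\big[c_t(\bar y_t)+\|\bar y_t-\bar y_{t-1}\|\big].\tag{9}$$

Suppose first that $\log T>N$. Sellke (2020, Theorem 1.1) gives a deterministic $(N+1)$-competitive algorithm for chasing nonnegative convex functions in any $N$-dimensional normed space. Since $c_t(p)\le f_t(U^\top p)$ on $\mathcal S$, inequality (9) gives ratio $N+1\le2\log T$.

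Now suppose $\log T\le N$, so that $\log|F_R|\le Cd\log N\log T$. Let *run $R$* mean Steps 3–5 executed from round one with $R$ held fixed. Suppose $\mathrm{OPT}_t\le R$. Apply Theorem 2 to an optimal schedule for the first $t$ rounds, held constant afterward. Since
$$c_j(y_j)\le f_j(U^\top p_j^*)+2\|p'_j-y_j\|,$$
the resulting path in $F_R$ costs at most $C_1R$ through round $t$. In particular, it stays in $F$. By Lemma 2 and (9), run $R$ costs at most $\Gamma R$ through round $t$, where $\Gamma=C\sqrt{d\log N}\log T$.

While $\mathrm{OPT}_t=0$, posting $p_0$ is free. Afterward, StablePrice follows a succession of runs whose parameters are increasing powers of two, all below $2\,\mathrm{OPT}_T$. Routing each switch through $p_0$ charges each run at most twice. The total cost is at most $2\Gamma\sum R\le8\Gamma\,\mathrm{OPT}_T$. ∎

### A.7 Proof of Theorem 4

We first show that targets can imitate halfspace constraints.

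**Lemma A.3.** *Consider a box with features in $\mathbb R^3$, and finitely many halfspaces $H=\{x:\langle\theta,x\rangle\ge\beta\}$ with normals in a finite set $\Theta$. For any $\epsilon>0$, one can add $3|\Theta|$ products with price range $[-\epsilon,\epsilon]$ and choose targets $x_H$ with the following property. Feasible prices $p$ for the original products can be completed to meet $x_H$ if and only if $U^\top p\in H$.*

*Proof.* Normalize each $\theta$. Let $Q$ be the Minkowski sum, over $\theta\in\Theta$, of the cube $[-1,1]^3$ in an orthonormal basis containing $\theta$. For each $\theta$, the polytope $Q$ has a facet with outer normal $\theta$. Choose $z_\theta$ in its relative interior.

Give the new products these basis vectors, multiplied by $K/\epsilon$, as features. Their possible contributions form the set $KQ$. Put $x_H=Kz_\theta+\beta\theta$. A completion exists exactly when $z_\theta+(\beta\theta-U^\top p)/K\in Q$. Near $z_\theta$, the polytope coincides with a halfspace. So for large $K$, uniformly over the box, this condition is equivalent to $\langle\theta,U^\top p\rangle\ge\beta$. ∎

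**One block of products.** For each level $\ell\in\{0,\dots,L-1\}$ and each binary string $v$ with $1\le|v|\le m$, create a product $(\ell,v)$ with price range $[0,2^\ell]$. Give it the index $\pi(\ell,v)=\ell m+|v|$. Let $(\alpha,\beta)$ be the dyadic subinterval of $(\ell,\ell+1)$ encoded by $v$. For a small $\kappa>0$, its feature vector is
$$u_{\ell,v}=\kappa^{\pi(\ell,v)}\,(-\alpha\beta,\ \alpha+\beta,\ -1).$$
With $\theta(s)=(1,s,s^2)$, we have $\langle\theta(s),u_{\ell,v}\rangle=\kappa^{\pi(\ell,v)}(s-\alpha)(\beta-s)$. Let $\Theta$ consist of the vectors $\theta(s)$ at the $L2^m$ midpoints of the depth-$m$ intervals. For these vectors, the inner product is never zero, and it is positive exactly when $s\in(\alpha,\beta)$.

*Request $(\ell,v)$* prescribes a price $p_i^\circ$ for each product $i$ with $\pi(i)\le\pi_0:=\pi(\ell,v)$. The prescribed price is $2^\ell$ if $i=(\ell,v')$ for a prefix $v'$ of $v$, and $0$ otherwise. Let $\theta\in\Theta$ correspond to the string $v0\cdots0$ at level $\ell$. Each prescribed price maximizes $\langle\theta,u_i\rangle p_i$ over the range of product $i$.

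Let $H_{\ell,v}$ be the smallest halfspace of the form $\{\langle\theta,x\rangle\ge\text{const}\}$ that contains $U^\top p$ for every feasible $p$ with the prescribed prices. Any feasible $p$ with $U^\top p\in H_{\ell,v}$ then satisfies
$$\sum_{\pi(i)\le\pi_0}|\langle\theta,u_i\rangle|\,|p_i-p_i^\circ|\le2^L\sum_{\pi(i)>\pi_0}|\langle\theta,u_i\rangle| .$$
Each coefficient on the left is at least a fixed positive multiple of $\kappa^{\pi_0}$. The right side is at most a fixed multiple of $\kappa^{\pi_0+1}$. So for small $\kappa$, every request forces $|p_i-p_i^\circ|\le\frac14$ on all its prescribed products.

Add an *idle* halfspace, with normal in $\Theta$, that every feasible $p$ satisfies. Convert all the halfspaces to targets by Lemma A.3. The block now has at most $5L2^m$ products. Take $n$ blocks with disjoint triples of features, and start at $p_0=0$.

**The requests.** Use epochs $\tau=1,\dots,2^L-1$, and let $2^{\ell(\tau)}$ be the largest power of two dividing $\tau$. In epoch $\tau$, visit the blocks in turn. In each block, draw a uniform string of length $m$ and request its nonempty prefixes in order, at level $\ell(\tau)$. The other blocks are idle meanwhile. This takes fewer than $nm2^L$ rounds.

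**Online cost.** Suppose a prefix $v$, possibly empty, is extended at level $\ell$. The prescribed price of $(\ell,v0)$ is then $0$ or $2^\ell$ with equal probability, independently of the past. The expected movement is at least $2^{\ell-1}-\frac14\ge2^{\ell-2}$. There are $2^{L-\ell-1}$ epochs of level $\ell$. So every rule pays at least $nmL2^L/8$ in expectation.

**Offline cost.** Let $\chi_\sigma$ be the indicator vector of the $nm$ products requested in epoch $\sigma$. During epoch $\tau$, hold the original products at
$$\gamma(\tau)=\sum_\sigma\big(2^{\ell(\sigma)}-|\tau-\sigma|\big)_+\,\chi_\sigma .$$
The tent functions of any one level have disjoint open supports, so $\gamma(\tau)$ is feasible. Different levels use different products, so $\|\gamma(\tau)-\gamma(\tau-1)\|\le\sqrt{nmL}$. Also $\gamma(0)=0$.

If $\sigma\ne\tau$ and $\ell(\sigma)\le\ell(\tau)$, then $|\tau-\sigma|\ge2^{\ell(\sigma)}$ and the corresponding term vanishes. Hence $\gamma(\tau)$ has all the prices prescribed in epoch $\tau$. For small $\epsilon$, the added products move at most $1$ in total. Thus $\mathrm{OPT}\le2^L\sqrt{nmL}$ on every realization, and the ratio is at least $\sqrt{nmL}/8$.

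**Parameters.** To reach rank exactly $d$, add $d-3n$ products with private features and constant targets. Pad the catalog with zero-feature products, and pad the horizon by repeating the last target. For the final claim, take $n=\lfloor d/3\rfloor$, $m=\lfloor\frac12\log N\rfloor$ and $L=\lfloor\frac12\log T\rfloor$. The hypotheses give $5nL2^m\le\frac56N$, $d\le N/6$ and $nm2^L\le T$. ∎

## Appendix B: Notation Glossary

| Symbol | Meaning |
|---|---|
| $N,\ d,\ T$ | Numbers of products, features and rounds |
| $\mathcal S,\ U$ | Feasible prices and feature matrix |
| $\Pi_{\mathcal B}$ | Coordinatewise clipping onto the box $\mathcal B$ |
| $f_t,\ c_t$ | Loss on the aggregates and its relaxation (2) |
| $\mathrm{OPT}_t$ | Least cost of the first $t$ rounds in hindsight |
| $F_R,\ W_t$ | Menu for movement budget $R$, and least path cost within the menu |
| $G_k,\ P$ | Time grid of spacing $2^k$, and interpolation to the next finer grid |
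| $\mathcal E,\ [\![\cdot]\!]$ | Sum of squared increments, and multiscale norm |
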